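# SUPERCONVERGENCE OF NON-CONVEX TV DENOISING UNDER IMPULSE NOISE AND ITS SHARP CURVATURE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the non-convex first and second order TV model with $\ell_1$ fidelity restores a smooth region, with nonzero gradient and Hessian, of an $N\times N$ image under independent impulse noise. Let $h=1/N$, and let $q_2\in(0,1)$ be the exponent of the Hessian term. For the Frobenius norm, the answer depends on whether the ratio of the smaller to the larger absolute eigenvalue of the Hessian exceeds $\sqrt{1-q_2}$. If it does throughout the region, then the iteratively reweighted $\ell_1$ algorithm, with exactly solved subproblems and a data-independent initialization, reaches the uniform error $h^{4-2q_2}$, up to logarithms, in $O(\log N)$ steps. It keeps this accuracy for polynomially many steps, and the exponent is optimal. If the ratio is below the threshold at one point, the estimate fails by a power of $N$, and every local minimizer has mean error at least of order $h^2$. These statements hold with probability tending to one.

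## 1. Introduction.

We consider the restoration of the smooth parts of an image in which a fixed fraction of the pixels has been replaced by impulses. The $\ell_1$ fidelity term is the usual variational tool against such outliers [9]. Second order regularizers were introduced to reduce the staircases produced by total variation (TV) [3], and a non-convex combination of the two orders was proposed in [12].

Jung, Jeong and Yun [7] joined these ingredients in the NCTV$\ell_1$ model and solved it by the iteratively reweighted $\ell_1$ (IR$\ell_1$) algorithm [2]. They proved that an accumulation point is stationary if its gradient and Hessian vanish at no pixel. This hypothesis is curious, because concave penalties are designed to make differences vanish. It suggests a question: *where can the model remove every impulse without flattening any pixel, and how accurate is it there?*

The earlier results that we know concern other properties. Convergence of related algorithms to critical points is studied in [8, 11], without estimates of the distance to the clean image. The lower bound theory [10, 15] shows that the nonzero differences of a local minimizer cannot be too small. The relaxation of the first order concave energy is identically zero [5]. Error rates under impulsive noise are proved in [6] for convex penalties, in a Bregman distance.

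On the other hand, a concave power of the Hessian norm can satisfy the classical Legendre–Hadamard condition in two dimensions, which is impossible in one dimension. We show that this condition answers the question on smooth regions with nonzero gradient and Hessian.

Where it holds strictly, IR$\ell_1$ with the initialization (4) attains the error $h^{4-2q_2}$ up to logarithms, whatever the rest of the image looks like; see Theorem 3.1. The exponent reflects a balance: an impulse exerts a unit force, while the Hessian term has stiffness $h^{2q_2-4}$. Where the condition is strictly violated, this accuracy is lost; see Theorem 4.1. With fixed weights, TV$\ell_1$ and its convex second order analogue cannot do better than $h$ and $h^2$; see Proposition 5.1.

Two devices in the proof are borrowed. Energy estimates with a function that is quadratic near zero and linear at infinity come from partial regularity theory [1, 4]. The selection of a nearly maximal point is the doubling argument of [13].

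In our notation, $L=\lceil\log N\rceil$, and distances between pixels are measured in the maximum norm. A pixel $i$ lies in a set $K\subset[0,1]^2$ if $hi\in K$. The letters $c,C$ denote positive constants independent of $N$, the pixel and the iteration number, and $o(1)$ is uniform in the same sense. We always take $N$ large. "With high probability" means with probability tending to one as $N\to\infty$.

## 2. NCTV$\ell_1$ model and curvature condition.

Let $f:[0,1]^2\to[0,C_0]$. The clean image is $g_i=f(hi)$ for $i\in\{1,\dots,N\}^2$, and $b$ is the observed image. The model of [7] is
$$
\min_{u\in U}\ E(u)=c_1\sum_i|(\nabla u)_i|^{q_1}+c_2\sum_i|(\nabla^2u)_i|^{q_2}+\|u-b\|_1, \tag{1}
$$
where $U=[0,C_0]^{N\times N}$. The parameters $c_1\ge0$, $c_2>0$ and $q_1,q_2\in(0,1)$ are fixed, and $q=\min(q_1,q_2)$.

The gradient consists of forward differences. The Hessian consists of the centered differences $u_{xx},u_{yy}$ and the forward mixed difference $u_{xy}$. Differences are not divided by $h$, and the convention at the image boundary plays no role.

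Symmetric matrices carry the inner product
$$
A\cdot B=A_{11}B_{11}+A_{22}B_{22}+\gamma A_{12}B_{12}.
$$
We allow both $\gamma=1$, as in [7], and $\gamma=2$, which gives the Frobenius norm. For $A\ne0$, put
$$
\mu(A)=\max_{\xi\in\mathbb R^2\setminus\{0\}}\frac{(A\cdot\xi\xi^T)^2}{|A|^2|\xi\xi^T|^2}.
$$
The curvature condition is
$$
(2-q_2)\,\mu(\nabla^2f)<1. \tag{2}
$$
It is violated whenever $\nabla^2f$ has rank one. If $\gamma=2$ and the eigenvalues satisfy $|\lambda_1|\ge|\lambda_2|$, then $\mu=\lambda_1^2/(\lambda_1^2+\lambda_2^2)$, so (2) reads
$$
|\lambda_2/\lambda_1|>\sqrt{1-q_2}. \tag{3}
$$
For $q_2=0.9$, the right-hand side is about $0.316$.

Throughout the paper, $K\subset(0,1)^2$ is a closed square and the following assumptions hold.

**(A1)** The function $f$ is $C^4$ near $K$. On $K$ we have $0<f<C_0$, $\nabla f\ne0$ and $\nabla^2f\neq0$.

**(A2)** The $b_i\in[0,C_0]$ are independent. There is $\kappa>0$ such that, for both signs and all pixels in a fixed neighborhood of $K$,
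$$
\mathbb P\big(\pm(b_i-g_i)>0\big)\le\tfrac12-\kappa,\qquad \mathbb P\big(\pm(b_i-g_i)\ge\kappa\big)\ge\kappa .
$$

Assumption (A2) covers symmetric salt-and-pepper noise of any level in $(0,1)$ and uniform random-valued noise of any level in $(0,\frac12]$. Away from $K$, the image is arbitrary.

We call $u\in U$ a *local minimizer on $K$* if sufficiently small admissible changes of the pixels in $K$ cannot decrease $E$. Every local minimizer of (1) has this property.

## 3. Superconvergence of IR$\ell_1$ for NCTV$\ell_1$.

In this section, we estimate the iterates under condition (2). The weights in Algorithm 1 are those of the majorizing function in the proof of [7, Theorem 3.1].

> **Algorithm 1** IR$\ell_1$
>
> 1. Set $w_1=c_1q_1(|\nabla u^{(k)}|+\eta^{(k)})^{q_1-1}$ and $w_2=c_2q_2(|\nabla^2u^{(k)}|+\eta^{(k)})^{q_2-1}$.
> 2. Let $u^{(k+1)}$ be any minimizer over $U$ of $\sum_i\big(w_1|\nabla u|+w_2|\nabla^2u|+|u-b|\big)_i$.
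> 3. Set $\eta^{(k+1)}=\nu\eta^{(k)}$.

We fix any $\nu\in(0,1)$ and $\alpha\in(0,1]$, and always start from
$$
u^{(0)}\ \text{constant},\qquad \eta^{(0)}=h^\alpha. \tag{4}
$$

**Theorem 3.1.** *Assume (A1), (A2), and that (2) holds on $K$. With high probability, the following statements hold.*

*(a) For every $0\le k\le N^{q/2}$, Algorithm 1 with (4) satisfies*
$$
\max_K|u^{(k+1)}-g|\le h^2\,(h^2+\eta^{(k)})^{1-q_2}L^{40}.
$$
*This is at most $2h^{4-2q_2}L^{40}$ once $\eta^{(k)}\le h^2$, which takes $O(\log N)$ steps.*

*(b) There is a local minimizer $u$ on $K$ with $\max_K|u-g|\le h^{4-2q_2}L^{40}$.*

*The gradients and Hessians of these images vanish at no pixel of $K$.*

To prepare the proof, enlarge $K$ to a closed square $K'$ that contains $K$ in its interior and on which the assumptions still hold. Condition (2) is not needed until Lemma 3.5.

Fix a step $k$ and write $\eta=\eta^{(k)}$. Put
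$$
V=(h+\eta)^{q_1-1}\le h^{q_1-1},\qquad W=W_k=(h^2+\eta)^{q_2-1},
$$
so that $cN^{\alpha(1-q_2)}\le W\le h^{2q_2-2}$. Let $v^{(k)}=(u^{(k)}-g)/h^2$ for $k\ge1$, and set $v^{(0)}=0$. We abbreviate
$$
v=v^{(k+1)},\qquad v'=v^{(k)},\qquad X=\nabla^2v,\qquad X'=\nabla^2v'.
$$

On $K'$, the arrays $a=\nabla g/h$ and $A=\nabla^2g/h^2$ are samples of uniformly $C^2$ functions within $O(h)$ of $\nabla f$ and $\nabla^2f$. Put $n_1=a/|a|$ and $n_2=A/|A|$. Let $\bar w_1,\bar w_2$ be the weights with $g$ in place of $u^{(k)}$, except that $\bar w_l=w_l$ when $k=0$. Wherever $|v'|$ is below a small constant,
$$
0\le w_1\le CV,\quad cW\le w_2\le CW,\quad |w_1-\bar w_1|\le CVh,\quad |w_2-\bar w_2|\le CW|X'|.
$$

The optimality condition of the subproblem is
$$
\nabla^T(w_1p_1)+(\nabla^2)^T(w_2p_2)+s=0. \tag{5}
$$
Here $p_1$ and $p_2$ are subgradients of the norm at $a+h\nabla v$ and $A+X$. The number $s_i$ is a subgradient of $|\cdot-b_i|$ plus an element of the normal cone of $[0,C_0]$, both at $u_i^{(k+1)}$. Considering the two signs of $v_i$, we get
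$$
s_iv_i\ge\sigma_i^+v_i^++\sigma_i^-v_i^-,\qquad \sigma_i^\pm=1-2\cdot\mathbf 1\{\pm(b_i-g_i)>0\}, \tag{6}
$$
where $v^\pm=\max(\pm v,0)$.

By smoothness, $\nabla^T(\bar w_1n_1)=O(Vh)$ and $(\nabla^2)^T(\bar w_2n_2)=O(Wh^2)$. Thus, wherever $|v'|$ is small,
$$
\nabla^T\big(w_1(p_1-n_1)\big)+(\nabla^2)^T\big(w_2(p_2-n_2)+(w_2-\bar w_2)n_2\big)+s=O(h^q). \tag{7}
$$

For a unit matrix $n$, write $Y^\perp=Y-(n\cdot Y)n$ and define
$$
P\psi=(\nabla^2)^T(\nabla^2\psi)^\perp,\qquad Q\psi=(1-q_2)(\nabla^2)^T\big((n\cdot\nabla^2\psi)n\big).
$$

**Lemma 3.2.** *Let $x\in K'$, $D=|\nabla^2f(x)|$, $n=\nabla^2f(x)/D$ and $R\ge1$. Suppose that the pixels within distance $R+5$ of $x/h$ lie in $K'$ and satisfy $|v|,|v'|\le m$, where $m$ is below a small constant. Then, within distance $R$ of $x/h$,*
$$
\omega_k(Pv-\theta_kQv')+s=O(Wm^2+WmhR+h^q),
$$
*where*
$$
\theta_k=\frac{h^2D}{h^2D+\eta},\qquad \omega_k=\frac{c_2q_2}{D}(h^2D+\eta)^{q_2-1}.
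$$
*For $k=0$, the term $h^2D$ is omitted from $\omega_k$. In all cases $cW\le\omega_k\le CW$.*

*Proof.* Taylor expansion gives $p_1-n_1=O(hm)$ and
$$
p_2-n_2=\frac{X-(n_2\cdot X)n_2}{|A|}+O(m^2),
$$
$$
w_2-\bar w_2=-\frac{(1-q_2)\bar w_2h^2}{h^2|A|+\eta}\,n_2\cdot X'+O(Wm^2).
$$
Insert these in (7) and use $A=\nabla^2f(x)+O(hR)$. ∎

The next lemma shows that the lattice does not change the constant $\mu$.

**Lemma 3.3.** *Let $n$ be a unit matrix, and let $S(\zeta)$, $\zeta\in[-\pi,\pi]^2$, be the Fourier symbol of $\nabla^2$. Then $\mu(n)$ is the smallest constant $\mu$ for which $|n\cdot S|^2\le\mu|S|^2$ everywhere. If $\mu(n)\le\mu_0<1$, every finitely supported $\psi$ satisfies*
$$
|(\nabla^2\psi)_j|\le C(\mu_0)\sum_i(1+|i-j|)^{-2}|(\nabla^2\psi)_i^\perp|. \tag{8}
$$

*Proof.* With $\xi_l=\sin(\zeta_l/2)$,
$$
(S_{11},S_{22},S_{12})=-4\big(\xi_1^2,\ \xi_2^2,\ e^{\mathrm i(\zeta_1+\zeta_2)/2}\xi_1\xi_2\big).
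$$
The modulus $|n\cdot S|$ is at most the larger of the two values obtained by replacing the phase by $\pm1$. These correspond to the real vectors $(\xi_1,\pm\xi_2)$, which proves the inequality. Letting $\zeta\to0$ along a maximizing direction proves that the constant is optimal.

If $\mu(n)\le\mu_0$, then $|S^\perp|^2\ge(1-\mu_0)|S|^2\ge c|\zeta|^4$. The multiplier $S(S^\perp)^*/|S^\perp|^2$ maps $(\nabla^2\psi)^\perp$ to $\nabla^2\psi$, and its derivatives of order $r$ are $O(|\zeta|^{-r})$. Integration by parts bounds the kernel of its smooth dyadic piece at $|\zeta|\approx2^{-l}$ by $C4^{-l}(1+2^{-l}|i|)^{-3}$, as in [14, Chapter VI]. Summing over $l\ge0$ gives (8). ∎

We now localize. For a pixel $j$ and a length $\ell\ge\ell_0:=L^{17}$, let
$$
\varphi_i=\operatorname{sech}\frac{i_1-j_1}{\ell}\,\operatorname{sech}\frac{i_2-j_2}{\ell}.
$$
Let $\langle F\rangle$ be the $\varphi$-weighted mean of $F$ over $|i-j|\le\ell L^2$. The weight changes by a bounded factor over distances $O(\ell)$, and $F_j\le C\ell^2\langle F\rangle$ for $F\ge0$.

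Whenever these means are used, the box of twice this radius lies in $K'$, and all quantities on it are bounded by a fixed power of $N$. Near the edge of the averaging box, $\varphi\le Ce^{-L^2}$. Boundary terms from shifts, truncation and summation by parts are therefore $O(N^{-100})$, and we omit them.

Put
$$
Z_i=\max_{|i'-i|\le2}\big(|\nabla v_{i'}|/\ell+|v_{i'}|/\ell^2\big),\qquad \Phi(t)=\frac{t^2}{1+t}.
$$
Then $|\nabla^2(\varphi v)-\varphi X|\le C\varphi Z$, and the same holds with $\sqrt\varphi$ in place of $\varphi$. The function $\Phi$ is convex and increasing on $[0,\infty)$, and $\Phi(\lambda t)\le\max(\lambda,\lambda^2)\Phi(t)$.

By Hoeffding's inequality, with probability at least $1-2N^2e^{-\kappa^2L^2/2}$, both $\sigma^+$ and $\sigma^-$ have mean at least $\kappa$ on every $L\times L$ block in $K'$. We work on this event for the rest of the section.

**Lemma 3.4.** *For $\Psi(t)=t^2$ and for $\Psi=\Phi$,*
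$$
\langle\Psi(Z)\rangle\le CL^{-5}\langle\Psi(|X|)\rangle+CL^{10}\langle\Psi(|v|/\ell^2)\rangle. \tag{9}
$$
*Moreover, (6) implies*
$$
\langle sv\rangle\ge\tfrac\kappa2\langle|v|\rangle-CL^2\langle|X|\rangle. \tag{10}
$$

*Proof.* For $e=(1,0)$ and an integer $1\le t\le\ell$,
$$
v_{i+e}-v_i=\frac{v_{i+te}-v_i}{t}-\sum_{r=1}^{t-1}\Big(1-\frac rt\Big)(v_{xx})_{i+re}, \tag{11}
$$
and similarly in the other direction. Taking $t=\lceil\ell/L^5\rceil$ and applying Jensen's inequality gives (9).

Next, partition the pixels into $L\times L$ blocks and put $F=\varphi v^\pm$. On a block where $F$ has mean $\bar F$, the Poincaré inequality gives
$$
\sum\sigma^\pm F\ge\kappa\sum F-\sum|F-\bar F|\ge\kappa\sum F-CL\sum|\nabla F|.
$$
Hence $\langle sv\rangle\ge\kappa\langle|v|\rangle-CL\langle|\nabla v|+|v|/\ell\rangle$. Now use (11) with $t$ a large constant multiple of $L$. ∎

The following lemma is the main step. It assumes no smallness of the new iterate and nothing about the weights far away.

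**Lemma 3.5.** *Assume (2) on $K'$, and let the box of radius $\rho L^2$ about $j_0$ lie in $K'$, where $\rho=N^{1-2q/3}$. Suppose that in this box $|v'|\le L^{45}/W$, and that $|X'|^2$ has mean at most $L^5/W^2$ on every $\ell_0\times\ell_0$ block. Then $|v_{j_0}|\le L^{45}/W$.*

*Proof.* Suppose not. Starting at $j_0$, move by at most $\rho$ whenever this more than doubles $|v|$. Since $|v|\le C_0N^2$, we stop after $O(L)$ moves. We reach a pixel $j$ such that $m:=2|v_j|>L^{45}/W$ and $|v|\le m$ within distance $\rho$ of $j$.

We use the means centered at $j$ with
$$
\ell=\ell_0+L^6\min\big\{V+W^{1/2},\ (Wm)^{1/4}+m^{1/2}\big\}.
$$
Then $3\ell L^2\le\rho$, $h\ell\le N^{-q/2}$, and
$$
\min\Big\{\frac V\ell,\frac m{\ell^2}\Big\}\le L^{-6},\qquad \min\Big\{\frac W{\ell^2},\frac{Wm}{\ell^4}\Big\}\le L^{-12}. \tag{12}
$$

*Step 1: coercivity.* Let $G=(p_2-n_2)\cdot X$, and take $X^\perp$ relative to $n_2$. From $|p_2|\le1$ and $p_2\cdot(A+X)=|A+X|$ we obtain
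$$
G\ge\tfrac12\big(|A|+|A+X|\big)|p_2-n_2|^2,\qquad |X^\perp|\le|A+X|\,|p_2-n_2|. \tag{13}
$$
Thus $|X^\perp|^2\le C(1+|X|)G$. Treating $|X|\le1$ and $|X|>1$ separately, we get
$$
\Phi(|X^\perp|)\le\varepsilon\Phi(|X|)+CG/\varepsilon\qquad(0<\varepsilon\le1). \tag{14}
$$

Write $I_X=\langle\Phi(|X|)\rangle$, $I_Z=\langle\Phi(Z)\rangle$ and $I_v=\langle\Phi(|v|/\ell^2)\rangle$. At each pixel $i$, apply (8) with $n=(n_2)_i$ to the product of $v$ and a smooth cutoff of radius $\ell$ that equals one near $i$. This gives
$$
|X_i|\le C\sum_{|i'-i|\le2\ell}(1+|i'-i|)^{-2}\big(|X^\perp|+h\ell|X|+Z\big)_{i'} .
$$
The kernel has mass $O(L)$, so Jensen's inequality yields
$$
I_X\le CL^2\big(\langle\Phi(|X^\perp|)\rangle+h\ell I_X+I_Z\big).
$$
Use (9), and (14) with $\varepsilon$ a small multiple of $L^{-2}$. Absorbing the terms containing $I_X$, we find
$$
I_X\le CL^4\langle G\rangle+CL^{12}I_v,\qquad I_Z\le CL^{-1}\langle G\rangle+CL^{10}I_v. \tag{15}
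$$

*Step 2: energy estimate.* Multiply (7) by $\varphi v$ and sum by parts.

As in (13), $(p_1-n_1)\cdot\nabla v\ge c|p_1-n_1|^2/h$. The error from differentiating $\varphi$ is at most $C\varphi w_1|p_1-n_1|v^*/\ell$, where $v^*$ is the maximum of $|v|$ over neighboring pixels. We bound it either by using $|p_1-n_1|\le2$ or by Young's inequality. Since $Vh\le1$, the first order term contributes at least
$$
-C\min\{V/\ell,\ Vhm/\ell^2\}\langle|v|\rangle\ge-CL^{-6}\langle|v|\rangle.
$$

For any $\varepsilon>0$, (13) and $|p_2-n_2|\le2$ give $|p_2-n_2|Z\le\varepsilon G+C_\varepsilon\Phi(Z)$. So the second order term contributes at least
$$
cW\langle G\rangle-CWI_Z-CW\langle|X'|(|X|+Z)\rangle.
$$
Together with (10), this proves
$$
W\langle G\rangle+\langle|v|\rangle\le CWI_Z+C\langle J(|X|+Z)\rangle,\qquad J=L^2+W|X'|.
$$

By hypothesis, $J\le CL^{45}\le W/(2L^5)$ and $\langle J^2\rangle\le CL^5$. The first of these bounds implies
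$$
Jt\le WL^{-5}\Phi(t)+L^5J^2/W\qquad(t\ge0).
$$
Using (15), we arrive at
$$
W\langle G\rangle+\langle|v|\rangle\le CL^{-1}W\langle G\rangle+CL^{10}WI_v+CL^{10}/W.
$$
Since $\Phi(t)\le\min(t,t^2)$, (12) gives $WI_v\le L^{-12}\langle|v|\rangle$. Hence $\langle|v|\rangle\le CL^{10}/W$, and
$$
m\le C\ell^2L^{10}/W\le CL^{44}/W+CL^{22}\big((m/W)^{1/2}+m/W\big).
$$
As $W$ exceeds a positive power of $N$, this forces $m\le CL^{44}/W$, a contradiction. ∎

Lemma 3.5 loses logarithmic factors, so it cannot be iterated by itself. The sharp constant in (2) removes this loss. Using the means centered at $j$ with $\ell=\ell_0$, define
$$
\mathcal N_j(v)^2=\langle|\nabla^2v|^2\rangle+\frac{\langle|v|\rangle}{LW}.
$$

**Lemma 3.6.** *Assume (2) on $K'$. Suppose that the pixels within distance $3\ell_0L^2$ of $j$ lie in $K'$ and satisfy $|v|,|v'|\le L^{45}/W$. Then*
$$
\mathcal N_j(v)\le\big(\beta\theta_k+o(1)\big)\mathcal N_j(v')+CL^2/W,
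$$
*where $\theta_k$ is evaluated at $x=hj$ and*
$$
\beta=\max_{K'}\frac{(1-q_2)\mu(\nabla^2f)}{1-\mu(\nabla^2f)}<1.
$$

*Proof.* The inequality $\beta<1$ is equivalent to (2) on $K'$. Write $\mathcal N,\mathcal N'$ for $\mathcal N_j(v),\mathcal N_j(v')$, and $\|Y\|^2=\langle|Y|^2\rangle$.

The error in Lemma 3.2, with $x=hj$ and $R=2\ell_0L^2$, is $o(1)$. Testing that equation with $\varphi v$ and using (10), we obtain
$$
\|X^\perp\|^2+\frac{c\langle|v|\rangle}{W}\le(1-q_2)\theta_k\|n\cdot X\|\,\|n\cdot X'\|+C(\|X\|+\|X'\|)\|Z\|+\frac{CL^2}{W}\|X\|.
$$
By (9) and the bound on $|v|$,
$$
\|Z\|^2\le CL^{-5}\|X\|^2+CL^{-13}\langle|v|\rangle/W=o(1)\mathcal N^2.
$$
Let $\mu=\mu(n)$. Lemma 3.3 and Plancherel's theorem, applied to $\sqrt\varphi\,v$, give
$$
\|n\cdot X\|\le\sqrt\mu\,\|X\|+o(1)\mathcal N,
$$
and likewise for $v'$. Since $\|X^\perp\|^2=\|X\|^2-\|n\cdot X\|^2$, it follows that
$$
(1-\mu-o(1))\mathcal N^2\le\big((1-q_2)\mu\theta_k+o(1)\big)\mathcal N\mathcal N'+CL^2\mathcal N/W.
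$$
If $\mathcal N\le L^2/W$, there is nothing to prove. Otherwise divide by $\mathcal N$. ∎

*Proof of Theorem 3.1.* (a) Let $\Omega_k$ consist of the pixels of $K'$ at distance at least $2k\rho L^2$ from its complement. Since $N^{q/2}\rho L^2=o(N)$, these sets contain a fixed neighborhood of $K$ for $k\le N^{q/2}+1$.

Put $M_0(j)=0$ and $M_{k+1}(j)=W_k\mathcal N_j(v^{(k+1)})$, where $\mathcal N_j$ is formed with $W_k$. We prove by induction that $M_{k+1}\le C_1L^2$ on $\Omega_{k+1}$, for a constant $C_1$ chosen below. This bound implies
$$
|v_j^{(k+1)}|\le CC_1^2L^{39}/W_k,\qquad \langle|\nabla^2v^{(k+1)}|^2\rangle\le C_1^2L^4/W_k^2. \tag{16}
$$

We have $1\le W_k/W_{k-1}\le\nu^{q_2-1}$. Hence (16) at the preceding step supplies the hypotheses of Lemma 3.5 on $\Omega_k$. For $k=0$, they hold because $v'=0$. Lemmas 3.5 and 3.6 then give, on $\Omega_{k+1}$,
$$
M_{k+1}\le\Lambda_kM_k+CL^2,\qquad \Lambda_k=(\beta\theta_k+o(1))\frac{W_k}{W_{k-1}},
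$$
with $\Lambda_0=0$ and with $C$ independent of $C_1$.

The factors $\Lambda_k$ are uniformly bounded. Moreover, $\theta_k\to0$ as $\eta^{(k)}/h^2\to\infty$, while $W_k/W_{k-1}\to1$ as $\eta^{(k)}/h^2\to0$. Since $\eta^{(k)}$ is geometric, $\Lambda_k\le(1+\beta)/2$ for all but a bounded number of indices. The recursion therefore gives $M_{k+1}\le C'L^2$ with $C'$ independent of $C_1$. Taking $C_1=C'$ closes the induction, and (16) proves (a).

(b) Put $\eta=0$ and $W=h^{2q_2-2}$. Minimize $E(g+h^2v)$ over all $v$ that vanish outside $K$ and satisfy $|v|\le L^{45}/W$. These images lie in $U$, and their gradients and Hessians are nonzero on $K'$.

At a minimizer, define $s$ by (5) with $v'=v$. Then (6) holds in $K$ by optimality, because the multiplier of the additional constraint has the sign of $v_i$. It holds outside $K$ because $v_i=0$.

The proof of Lemma 3.6 uses only (5), (6) and the bounds on $v,v'$, so it applies with $\theta_k=1$. It gives $\mathcal N_j(v)\le CL^2/W$, and hence $|v_j|\le CL^{39}/W$ on $K$. The additional constraint is therefore inactive, which proves (b).

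In both parts $v=o(1)$ near $K$. Thus $a+h\nabla v$ and $A+X$ do not vanish on $K$. ∎

## 4. Instability beyond the threshold.

To show that condition (2) is sharp, we consider the opposite strict inequality.

**Theorem 4.1.** *Assume (A1), (A2), and that $(2-q_2)\mu(\nabla^2f(x_0))>1$ for some $x_0\in K$. Fix $\varepsilon\in(0,1)$. With high probability, the following statements hold.*

*(a) Every local minimizer $u$ on $K$ satisfies $\operatorname{mean}_K|u-g|\ge ch^2$.*

*(b) For Algorithm 1 with (4), there is $k\le C\log N$ such that*
$$
\eta^{(k)}\le h^{2-\varepsilon}\qquad\text{and}\qquad\max_K|u^{(k)}-g|>h^{3-q_2+\varepsilon}.
$$

For small $\varepsilon$, the error in (b) exceeds the bound of Theorem 3.1(a) by a power of $N$.

*Proof.* By continuity, we may take $x_0$ in the interior of $K$. Form $P$ and $Q$ at $x_0$. Their symbols are
$$
\widehat P=|S|^2-|n\cdot S|^2,\qquad \widehat Q=(1-q_2)|n\cdot S|^2.
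$$
By Lemma 3.3, $\widehat P<\widehat Q$ on a nonempty open set.

(a) By Plancherel's theorem and density, some finitely supported real $\psi$ satisfies
$$
\sum_i\big(|\nabla^2\psi|^2-(2-q_2)(n\cdot\nabla^2\psi)^2\big)_i<0.
$$
Up to a positive factor, this is the second derivative at $t=0$ of $\sum_i|\nabla^2f(x_0)+t\nabla^2\psi_i|^{q_2}$, summed over the support of $\nabla^2\psi$.

Take a block of fixed size that contains a translate of the support of $\psi$ with a margin of five pixels. Suppose that the block is within distance $\delta N$ of $x_0/h$, and that $|b-g|\ge\kappa$ and $|u-g|\le\delta h^2$ on it.

Along $u+th^2\psi$, for small $|t|$, the box constraint is inactive and the fidelity term is affine. If the constant $\delta$ is small, continuity shows that the second derivative of $E$ at $t=0$ is at most
$$
-ch^{2q_2}+Ch^{q_1+2}<0.
$$
So $u$ is not a local minimizer on $K$.

By (A2) and the law of large numbers, with high probability there are $cN^2$ disjoint blocks near $x_0$ on which $|b-g|\ge\kappa$. A local minimizer has error greater than $\delta h^2$ somewhere in each of them. This proves (a).

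(b) Let $k_-\ge1$ and $k_0$ be the first indices with $\eta^{(k)}\le h^{2-\varepsilon}$ and $\eta^{(k)}\le h^2$, respectively. Let $k_+=k_0+C_2L$, with $C_2$ a large integer. Suppose that
$$
|v^{(k)}|\le m:=h^{1-q_2+\varepsilon}\quad\text{on }K,\qquad k_-\le k\le k_+.
$$
Replace these arrays by zero outside $K$, and put
$$
F^{(k)}=\omega_k(Pv^{(k+1)}-\theta_kQv^{(k)}),\qquad k_-\le k<k_+.
$$
Everywhere $|F^{(k)}|\le CN$. Within distance $R=N^{q_2/2}$ of $x_0/h$, Lemma 3.2 gives $F^{(k)}=-s^{(k)}+o(1)$. There $|s^{(k)}|\le1$, since the box constraint is inactive.

The nonzero trigonometric polynomial $\widehat P$ cannot vanish on an open set. So we can choose an integer $M$ and $\zeta_*\in(2\pi/M)\mathbb Z^2$ at which $T=\widehat P/\widehat Q$ lies in $(0,1)$.

Take a smooth, real, even function $\chi$ on the torus with $\chi(\zeta_*)=1$. Choose its support so close to $\pm\zeta_*$ that it contains no other point of this lattice and $0<T_-\le T\le T_+<1$ on it. For $d\in\mathbb Z$, let $\psi_d$ be the real sequence with Fourier transform $\chi T^d$. Then $P\psi_d=Q\psi_{d+1}$. Fix an integer $r\ge3/q_2$. Integration by parts gives
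$$
B_d:=\sum_i(1+|i|)^r|\psi_d(i)|\le C(1+|d|)^{r+3}\max(T_-^d,T_+^d). \tag{17}
$$

Let $\tau_i=\operatorname{sign}\cos(\zeta_*\cdot i)$, with $\operatorname{sign}0=1$. This pattern is $M$-periodic, so
$$
\sum_i\psi_d(i)\tau_i=c_*T(\zeta_*)^d.
$$
Here $c_*$ is once or twice the mean of $|\cos(\zeta_*\cdot i)|$, and is therefore positive.

Fix a large constant $r_0$. By (A2), with high probability there is a pixel $j$ within distance $R/2$ of $x_0/h$ such that $\tau_{i-j}(b_i-g_i)\ge\kappa$ for $|i-j|\le r_0$. On this block, $-s_i^{(k)}=\tau_{i-j}$ at every step under consideration. With $d=k-k_0$, define
$$
y_k=\sum_i\psi_d(i-j)(Qv^{(k)})_i,\qquad z_k=\sum_i\psi_d(i-j)F_i^{(k)}.
$$
Split the second sum at distances $r_0$ and $R/2$ from $j$. Since $NR^{-r}\to0$,
$$
|z_k-c_*T(\zeta_*)^d|\le\big(C/r_0+o(1)\big)B_d. \tag{18}
$$

The operators $P,Q$ are symmetric, so $y_{k+1}=\theta_ky_k+z_k/\omega_k$. Put $\pi_k=\prod_{l=k+1}^{k_+-1}\theta_l$ and $\lambda_k=\pi_k\omega_{k_0}/\omega_k>0$. Then
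$$
\omega_{k_0}\big(y_{k_+}-\pi_{k_--1}y_{k_-}\big)=\sum_{k=k_-}^{k_+-1}\lambda_kz_k. \tag{19}
$$
Because $\eta^{(k)}/h^2$ is comparable to $\nu^{k-k_0}$,
$$
c\le\lambda_k\le1\quad(k\ge k_0),\qquad \pi_{k_0-d},\ \lambda_{k_0-d}\le C^d\nu^{d^2/2}\quad(d\ge1).
$$
Together with (17), this gives $\sum_k\lambda_kB_{k-k_0}\le C$. By (18), the right-hand side of (19) is at least $c-C/r_0-o(1)$, with $c,C$ independent of $r_0$. For large $r_0$, it is bounded away from zero.

On the left, the first term is at most $CNL^{r+3}T_+^{C_2L}$ in modulus, which tends to zero for large $C_2$. The second is $O(e^{-cL^2})$, since $k_0-k_-$ is comparable to $L$. This contradiction proves (b). ∎

## 5. Optimality of the rate and comparison with TV$\ell_1$.

In this section, we show that the exponent in Theorem 3.1 cannot be improved, and we compare it with those of the convex models.

**Proposition 5.1.** *Assume (A1) and (A2). With high probability, the following statements hold.*

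*(a) Every local minimizer on $K$ has $\operatorname{mean}_K|u-g|\ge ch^{4-2q_2}$.*

*(b) Algorithm 1 with (4) satisfies $\operatorname{mean}_K|u^{(1)}-g|\ge ch^{2+\alpha(1-q_2)}$ and, for all $k\ge1$,*
$$
\operatorname{mean}_K\big(|u^{(k+1)}-g|+|u^{(k)}-g|\big)\ge ch^2(h^2+\eta^{(k)})^{1-q_2}.
$$

*(c) For fixed weights, every minimizer of (1) with $q_1=q_2=1$ has mean error at least $ch^2$ on $K$. For TV$\ell_1$, that is, $q_1=1$ and $c_2=0$, the mean error is at least $ch$.*

*Proof.* With high probability, $cN^2$ pixels of $K$, each at distance more than six from its complement, satisfy $|b_i-g_i|\ge\kappa$.

Suppose that $|v|,|v'|\le\delta/W$ within distance six of such a pixel. Then $|s_i|=1$, whereas Lemma 3.2 gives $|s_i|\le C\delta+o(1)$. This is impossible for small $\delta$. Summing over these pixels proves (b). The same argument with $\eta=0$ and $v'=v$ proves (a).

For (c), suppose that $|u-g|\le\delta h^2$ near such a pixel, or $|u-g|\le\delta h$ in the case of TV$\ell_1$. The objective is then differentiable in $u_i$, with derivative $\pm1+O(\delta)+O(h)$, and the box constraint is inactive. This contradicts minimality for small $\delta$, and we sum as before. ∎

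Under (2), the first iterate therefore has error of order $h^{2+\alpha(1-q_2)}$ up to logarithms. The improvement to $h^{4-2q_2}$ is produced by the later reweighting steps.

## 6. Conclusions.

In this paper, we identify condition (2) as the threshold for superconvergence of NCTV$\ell_1$ on smooth regions with nonzero gradient and Hessian. When it holds, IR$\ell_1$ with the initialization (4) removes all impulses in the region without flattening any pixel, and it attains the optimal exponent $4-2q_2$. When it is strictly violated, both the iterates and the local minimizers lose this accuracy.

The results are asymptotic and assume exact solution of the subproblems. The power of the logarithm has not been optimized. We do not treat equality in (2) or iterations beyond $N^{q/2}$, and the image in Theorem 3.1(b) is shown to be locally minimal only under changes inside $K$.
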